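# Mass Lumping on the Convex Hull of a Fine Spherical Sampling Improves the Mean Eigenvalue of Each Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex hull of a sampling of the sphere carries a linear Finite Element Method (FEM) Laplacian $\mathbf B^{-1}\mathbf A$. To make it sparse, one replaces the mass matrix $\mathbf B$ by a diagonal matrix. We ask how much spectral accuracy this costs on an arbitrary sampling.

Fix a degree $\ell\ge1$, and consider the mean of the $2\ell+1$ eigenvalues that approximate $\lambda=\ell(\ell+1)$. Let $\delta$ be the fraction of the unit ball that the hull misses. As $\delta\to0$, up to terms $o(\delta)$, the full FEM Laplacian overestimates $\lambda$ by an amount between $\lambda^2\delta/6$ and $\lambda^2\delta/3$. The lumped one underestimates it by at most $\lambda^2\delta/6$, and circumcentric masses do at least as well.

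Once $\delta$ is below a threshold depending only on $\ell$, both sparse Laplacians give a strictly more accurate mean than the full one. For $\ell\ge2$ their means are then strict lower bounds. Nothing is assumed about the distribution of the points or the shape of the triangles. The constant $1/6$ cannot be improved uniformly in $\ell$, and the comparison can fail for a single eigenvalue.

## 1 Introduction and general background

### 1.1 Introduction

Graph-based spherical neural networks filter a signal with a function of a discrete Laplacian, whose spectrum should resemble that of the sphere [1, 2]. For non uniform samplings, the thesis [1] triangulates the convex hull of the points and uses the FEM Laplacian $\mathbf B^{-1}\mathbf A$. This matrix is full, so it is replaced by the lumped matrix $\mathbf D^{-1}\mathbf A$. In the experiments of [1], the replacement does almost no harm.

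Is there a sampling on which lumping does harm the spectrum? The usual theory cannot say. It gives upper bounds with unspecified constants, and hulls may contain arbitrarily degenerate triangles. We show that, for the mean eigenvalue of a fixed degree, lumping is an improvement on every sufficiently fine sampling. For $\ell\geq 2$ we also show that the volume missed by the hull determines all the mean errors up to absolute factors.

**Earlier work.** Dziuk [3] introduced surface finite elements, and Bonito et al. [4] proved eigenvalue estimates for them on shape-regular meshes. Kobayashi and Tsuchiya [5] showed that a small circumradius can replace shape regularity in interpolation estimates.

Armentano and Durán [6] come closest to our question. On planar domains they proved that lumping lowers the eigenvalues, and that this helps when the eigenfunction is singular. For smooth eigenfunctions they reported numerically that the lumped eigenvalue lies below the true one. On periodic planar meshes both errors can be computed by Fourier analysis [7].

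On the sphere, Brower et al. [8] and Völler et al. [9] studied the spectra of icosahedral meshes numerically. Izmestiev and Lam [10] gave different weights for which degree one is exact. We know of no earlier result that compares the sizes of the lumped and full errors, for smooth eigenfunctions, on all Delaunay meshes of a surface.

Section 2 introduces the Laplacians and the geometry of the hull. Section 3 states and proves the main theorem. Section 4 treats particular samplings, single eigenvalues and the equivariance error, and Section 5 concludes.

### 1.2 Spherical harmonics

Fix $\ell\ge1$ and put $\lambda=\ell(\ell+1)$. Let $V_\ell$ be the space of real spherical harmonics of degree $\ell$, and let $\mathbb E$ denote the average over $f$ in an orthonormal basis of $V_\ell$. For $x,y\in\mathbb S^2$, the addition theorem and the expansion of the Legendre polynomial give

$$4\pi\,\mathbb E f(x)f(y)=P_\ell(x\cdot y)=1-\frac{\lambda}{4}|x-y|^2+\frac{\lambda(\lambda-2)}{64}|x-y|^4+O(|x-y|^6).\tag{1}$$

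Write $\operatorname{Hess}f=H_f-\frac12\lambda f\,\mathrm{Id}$, where $H_f$ is traceless. Let $J$ be the rotation by $\pi/2$ of a tangent plane, and $\sigma$ a reflection of that plane. Then $H_f=h_1\sigma+h_2J\sigma$. Rotation invariance and Bochner's identity $\int|\operatorname{Hess}f|^2=\lambda^2-\lambda$ give, at every point,

$$4\pi\,\mathbb Ef^2=1,\qquad 4\pi\,\mathbb Eh_1^2=4\pi\,\mathbb Eh_2^2=\frac{\lambda(\lambda-2)}8,\qquad \mathbb Efh_1=\mathbb Efh_2=\mathbb Eh_1h_2=0.\tag{2}$$

## 2 Discrete Laplacians on the convex hull

### 2.1 Three mass matrices

Let $K$ be the convex hull of a sampling $\{x_i\}_{i=0}^{n-1}\subset\mathbb S^2$, let $\Gamma=\partial K$, and set

$$\delta=1-\frac{\operatorname{vol}K}{4\pi/3}.$$

We assume $\delta<1/2$, so that the origin is interior to $K$. Faces that are not triangles are split by diagonals in any way. We identify vectors in $\mathbb R^n$ with continuous piecewise linear functions on $\Gamma$. We write $\phi_i$ for the hat functions and $I$ for interpolation at the vertices.

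The stiffness matrix $\mathbf A$ represents the form

$$a(v,v)=\int_\Gamma|\nabla v|^2=\sum_{\text{edges}}w_{ij}(v_i-v_j)^2,$$

where $w_{ij}$ is half the sum of the cotangents of the two angles opposite the edge. Put $d_{ij}=x_j-x_i$. The three mass matrices described in [1] are

$$\mathbf B_{ij}=\int_\Gamma\phi_i\phi_j,\qquad \mathbf D_{ii}=\sum_j\mathbf B_{ij},\qquad \mathbf C_{ii}=\frac14\sum_jw_{ij}|d_{ij}|^2 .$$

The last two are diagonal, and both have trace $|\Gamma|$. The entries of $\mathbf C$ are the circumcentric (Voronoi) areas of Meyer et al. [11], without their modification for obtuse triangles.

For $\mathbf M\in\{\mathbf B,\mathbf D,\mathbf C\}$, let $m=m_M$ be the associated bilinear form. Let $\lambda_0^M\le\lambda_1^M\le\cdots$ be the eigenvalues of $\mathbf M^{-1}\mathbf A$. The $\ell$th *group* consists of those with $\ell^2\le k<(\ell+1)^2$, and $\bar\lambda^M$ denotes its mean.

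**Convention.** We work along an arbitrary sequence of triangulated hulls with $\delta\to0$, so all $o(\cdot)$ terms are uniform over samplings. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\ell$ and on fixed smooth functions, but never on the sampling.

### 2.2 Geometry of the hull

A triangle $\tau$ has area $|\tau|$, outer normal $\nu_\tau$, centroid $g_\tau$, circumradius $R_\tau$ and circumcenter $c_\tau=(1-R_\tau^2)^{1/2}\nu_\tau$. Let $s_\tau$ be the sum of its squared side lengths, and let $h=\max R_\tau$. Let $\gamma$ be the vector field equal to $g_\tau-c_\tau$ on $\tau$. Define

$$U=\int_\Gamma(1-|x|^2)=\frac1{12}\sum_\tau|\tau|s_\tau,\qquad Z=\int_\Gamma|\gamma|^2,\qquad W=\sum_{\text{edges}}w_{ij}|d_{ij}|^4 .$$

The quantity $U$ is the interpolation error of $|x|^2$, as in the optimal Delaunay triangulations of Chen and Xu [12].

**Proposition 1.**

1. $\delta=\frac{3U}{8\pi}(1+O(h^2))$ and $h^4\lesssim\delta\lesssim h^2$.
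2. $w_{ij}\ge0$ and $\big|\sum_jw_{ij}d_{ij}\big|\lesssim\mathbf C_{ii}$.
3. $W=8U-12Z$. Consequently $Z\le\frac23U$ and $\sum|\tau|R_\tau^2=Z+\frac43U\le2U$.

*Proof.* (1) The plane of $\tau$ cuts off a piece of the ball of volume $\gtrsim R_\tau^4$ that lies outside $K$. So $h^4\lesssim\delta$. The missing volume equals $\frac13\sum_\tau|c_\tau|\int_\tau(|x|^{-3}-1)$, and $0\le1-|x|^2\le R_\tau^2$ on $\tau$. The other two claims follow.

(2) The sign is the familiar Delaunay property, but we need a formula. Let $\tau,\tau'$ share the edge $ij$, with midpoint $p$. Let $\eta,\eta'$ be the unit vectors perpendicular to the edge that point into $\tau,\tau'$. Convexity gives $\eta+\eta'=-t(\nu_\tau+\nu_{\tau'})$ with $t\ge0$, and $|\nu_\tau-\nu_{\tau'}|=|\eta+\eta'|\le2t$.

The cotangent of the opposite angle in $\tau$ is $2(c_\tau-p)\cdot\eta/|d_{ij}|=-2p\cdot\eta/|d_{ij}|$. Hence

$$w_{ij}|d_{ij}|=t\,(|c_\tau|+|c_{\tau'}|)\gtrsim|\nu_\tau-\nu_{\tau'}|.$$

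Summing over the positively oriented triangles $\tau=ijk$ at $x_i$, we have

$$-\sum_jw_{ij}d_{ij}=\int_\Gamma\nabla\phi_i=\frac12\sum_\tau\nu_\tau\times(d_{ik}-d_{ij}).$$

Regrouping this sum by edges bounds it by a constant times $\sum_jw_{ij}|d_{ij}|^2$.

(3) Let $\tau$ have sides $l_1,l_2,l_3$. The law of cosines, Heron's formula and $l_1l_2l_3=4R_\tau|\tau|$ show that its contribution to $W$ is

$$\frac1{8|\tau|}\sum_kl_k^4(s_\tau-2l_k^2)=2|\tau|s_\tau-12|\tau|R_\tau^2.$$

Now use $R_\tau^2=|\gamma|^2+s_\tau/9$ and $W\ge0$. ∎

In particular $\mathbf C_{ii}>0$, since $\sum_j w_{ij}=\mathbf A_{ii}>0$. Part 3 will take the place of shape regularity.

### 2.3 Interpolation and comparison with the sphere

The next estimate is a classical form of the circumradius condition (see [5]).

**Proposition 2.** *If $|\nabla^2G|\le1$ on $\tau$, then $|\nabla(G-IG)|\le4R_\tau$ and $|G-IG|\le8R_\tau^2$ on $\tau$.*

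*Proof.* The derivative of $G-IG$ in the direction of a side vanishes somewhere on that side. It is therefore at most $\operatorname{diam}\tau$ in absolute value throughout $\tau$. Using the two sides that enclose the largest angle $\vartheta$, the gradient is at most $2\operatorname{diam}\tau/\sin\vartheta=4R_\tau$. Integrating from a vertex gives the second bound. ∎

We identify $\Gamma$ with $\mathbb S^2$ by radial projection, and extend functions on $\mathbb S^2$ to be constant on rays. On $\tau$ the two metrics agree up to a factor $1+O(R_\tau^2)$, and the tangent planes differ by an angle $O(R_\tau)$. Tensors on the sphere act on the faces through orthogonal projection. On a face, $J$ denotes the rotation $\nu_\tau\times\cdot$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $H^1$ norms on $\Gamma$.

The triangle $\tau$ contributes $\frac12|\tau|(1-\phi_i(c_\tau))$ to $\mathbf C_{ii}$, where $\phi_i$ is extended affinely. It therefore contributes $\frac12|\tau|\,\gamma\cdot\nabla\phi_i$ to $\mathbf C_{ii}-\mathbf D_{ii}$. For piecewise linear $v,v'$ we obtain

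$$m_D(v,v')-m_B(v,v')=\sum_\tau\frac{|\tau|}{12}\sum_{ij\subset\tau}(v_i-v_j)(v'_i-v'_j),\tag{3}$$

$$m_C(v,v')-m_D(v,v')=\frac12\int_\Gamma\gamma\cdot\nabla I(vv')=\frac12\int_\Gamma\gamma\cdot\nabla(vv')+O\Big(\sum_\tau|\tau|R_\tau^2|\nabla v||\nabla v'|\Big).\tag{4}$$

Thus $a$ and the three mass forms differ from their counterparts on $\mathbb S^2$ by $O(h)\|v\|_1\|v'\|_1$. By Proposition 2, interpolants of smooth functions converge in $H^1$. The min-max principle for the quotient $m/(a+m)$ then shows that each $\lambda_k^M$ converges to the $k$th eigenvalue of the sphere.

## 3 The mean eigenvalue error

### 3.1 Comparison of the three Laplacians

We define the three errors with the following signs:

$$e_B=\bar\lambda^B-\lambda,\qquad e_D=\lambda-\bar\lambda^D,\qquad e_C=\lambda-\bar\lambda^C .$$

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every fixed $\ell\ge1$, the following relations hold up to terms $o(\delta)$ as $\delta\to0$, uniformly over all samplings and all triangulations of their hulls:*

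$$e_B+e_D=\tfrac13\lambda^2\delta,\tag{5}$$

$$c\,\lambda(\lambda-2)\,\delta\ \le\ e_C\ \le\ e_D\ \le\ \tfrac16\lambda\big(\lambda-\tfrac23\big)\delta,\tag{6}$$

$$\tfrac16\lambda\big(\lambda+\tfrac23\big)\delta\ \le\ e_B\ \le\ \tfrac13\lambda^2\delta.\tag{7}$$

*In particular, there is $\delta_0(\ell)>0$ such that every sampling with $\delta<\delta_0(\ell)$ satisfies*

$$|e_D|<e_B,\qquad |e_C|<e_B,$$

*and, if $\ell\ge2$, also $\max(\bar\lambda^D,\bar\lambda^C)<\lambda<\bar\lambda^B$.*

### 3.2 Proof of the comparison

The addition theorem gives the mean energy of the sampled harmonics. On an irregular mesh, however, the eigenvectors differ from these samples by small oscillations whose energy is also of order $\delta$. Most of the proof is devoted to bounding that energy with the right constant.

We call a scalar or $\mathbb R^3$-valued function $Y$ *oscillating* if $Y/\sqrt U\to0$ weakly in $L^2(\mathbb S^2)$. This property is preserved under multiplication by a fixed continuous matrix field and under changes of norm $o(\sqrt U)$. By Rellich's theorem, an oscillating scalar satisfies

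$$\int_\Gamma Yv=o(\sqrt U)\,\|v\|_1\quad\text{uniformly in }v.\tag{8}$$

The field $\gamma$ is oscillating. To see this, put $u=\frac12(1-|x|^2)$, so that on $\tau$

$$\gamma=-\nabla u-(x-g_\tau).\tag{9}$$

Both terms have norm $O(\sqrt U)$ by Proposition 1. The first is oscillating because $\|u\|\lesssim h\sqrt U$. The second is oscillating because it has mean zero on each triangle.

Put $a_\lambda=a-\lambda m$. We first compute the residual of a sampled harmonic.

**Proposition 3.** *For $f\in V_\ell$ of unit norm, uniformly in piecewise linear $v$,*

$$a_\lambda(If,v)=\int_\Gamma X_f\cdot\nabla v+o(\sqrt U)\|v\|_1,$$

*where $X_f=H_f\gamma+\frac12\lambda f\gamma$ for the masses $\mathbf B$ and $\mathbf D$, and $X_f=H_f\gamma$ for $\mathbf C$.*

*Proof.* Take first $\mathbf M=\mathbf B$. The weak eigenvalue equation on the sphere, the comparison of metrics and Proposition 2 give

$$a_\lambda(If,v)=\int_\Gamma\nabla(If-f)\cdot\nabla v+O(h\sqrt U)\|v\|_1 .$$

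Only the mean of $\nabla(If-f)$ on each triangle matters here.

For a symmetric endomorphism $H$ of the plane of $\tau$, let $q=\frac12H[x-c_\tau,x-c_\tau]$, and let $\xi(H)$ be the mean of $\nabla(Iq-q)$ on $\tau$. We claim that

$$\xi(\mathrm{Id})=-\gamma,\qquad \xi(H)-J\xi(JH)=H\gamma\quad\text{if }\operatorname{tr}H=0.\tag{10}$$

The first identity holds because $Iq$ is then constant.

For the second, use a complex coordinate $\zeta$ centered at $c_\tau$. By linearity and a rotation of coordinates, we may assume that $H$ is complex conjugation. The quadratics of $H$ and $JH$ are then the real and imaginary parts of $\zeta^2/2$. So the left side of the identity is the conjugate of the mean of $\partial_\zeta(I\zeta^2-\zeta^2)$.

The vertices are the roots of a cubic $\zeta^3-3\gamma\zeta^2+\kappa_2\zeta-\kappa_3$, and they satisfy $1/\zeta=\bar\zeta/R_\tau^2$. Hence

$$I\zeta^2=3\gamma\zeta-\kappa_2+\kappa_3\bar\zeta/R_\tau^2 .$$

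The mean in question is $3\gamma-2\gamma=\gamma$, which proves (10).

Apply Proposition 2 to $f$ minus its quadratic Taylor polynomial on $\tau$. It shows that the mean of $\nabla(If-f)$ is $\xi(H_f)+\frac12\lambda f\gamma+O(R_\tau^2)$. Next, regard $JH_f$ as a smooth field of symmetric $3\times3$ matrices, and define in Cartesian coordinates $x^1,x^2,x^3$

$$F=\frac12\sum_{k,l}(JH_f)_{kl}\,\big(I(x^kx^l)-x^kx^l\big).$$

This function is Lipschitz on all of $\Gamma$, and its mean gradient on $\tau$ is $\xi(JH_f)+O(R_\tau^2)$. By Stokes' theorem, $\int_\Gamma J\nabla F\cdot\nabla v=0$. Subtracting this integral and using (10) proves the case $\mathbf M=\mathbf B$.

By (3), passing to $\mathbf D$ changes the residual by $O(h\sqrt U)\|v\|_1$. By (4), passing on to $\mathbf C$ adds $-\frac\lambda2\int\gamma\cdot(f\nabla v+v\nabla f)$, up to an error of the same size. The first term cancels $\frac12\lambda f\gamma$, and the second is negligible by (8). ∎

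Let $\Pi$ be the orthogonal projection of tangent fields on $\Gamma$ onto the gradients of piecewise linear functions. Write $If=y_f+z_f$, where $y_f$ is the $m$-orthogonal projection of $If$ onto the eigenvectors of the $\ell$th group.

**Proposition 4.** *For each of the three masses, every eigenvalue of the $\ell$th group is $\lambda+O(U)$. Moreover $m(z_f,z_f)=o(U)$, and*

$$\bar\lambda^M-\lambda=\mathbb E\,a_\lambda(If,If)-\mathbb E\|\Pi X_f\|^2+o(U).$$

*Proof.* For unit $f,f'\in V_\ell$ we have

$$m(If,If')=\langle f,f'\rangle+O(U),\qquad a(If,If')=\lambda\langle f,f'\rangle+O(U).$$

For $m_B$ and $m_D$, this follows from Propositions 1 and 2 and from (3). For $m_C$, insert (9) in (4) and integrate by parts on the sphere, using $u\ge0$ and $\int_\Gamma u=U/2$. For $a$, use $\|\nabla(If-f)\|^2=O(U)$ and

$$\int_{\mathbb S^2}\nabla(If-f)\cdot\nabla f'=\lambda\int_{\mathbb S^2}(If-f)f'=O(U).$$

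Outside the group, $|\lambda_k^M-\lambda|\gtrsim1+\lambda_k^M$. Expanding $z_f$ in eigenvectors and using Proposition 3 therefore gives $\|z_f\|_1\lesssim\sqrt U$. It follows that

$$m(y_f,y_{f'})=\langle f,f'\rangle+O(U),\qquad a_\lambda(y_f,y_{f'})=a_\lambda(If,If')-a_\lambda(z_f,z_{f'})=O(U).$$

So the $y_f$ span the eigenvectors of the group, and its eigenvalues are $\lambda+O(U)$. Taking the trace,

$$\bar\lambda^M-\lambda=\mathbb E\,a_\lambda(If,If)-\mathbb E\,a_\lambda(z_f,z_f)+O(U^2).$$

We also get $a_\lambda(y_f,v)=O(U)\|v\|_1$, and hence

$$a_\lambda(z_f,v)=\int_\Gamma X_f\cdot\nabla v+o(\sqrt U)\|v\|_1.\tag{11}$$

Let $z$ be a weak $H^1$ limit point of $z_f/\sqrt U$. Since $X_f$ is oscillating, testing (11) with interpolants of smooth functions shows that $z\in V_\ell$. On the other hand $m(z_f,If')=m(z_f,z_{f'})=O(U)$, so $z\perp V_\ell$. Therefore $z=0$, and $\|z_f\|=o(\sqrt U)$ by Rellich's theorem.

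Consequently $m(z_f,v)=o(\sqrt U)\|v\|_1$. Now (11) and Poincaré's inequality give $\|\nabla z_f-\Pi X_f\|=o(\sqrt U)$. Thus $a_\lambda(z_f,z_f)=\|\Pi X_f\|^2+o(U)$. ∎

The next step shows that $\Pi$ acts locally on oscillating fields. It combines the superapproximation idea of Nitsche and Schatz [13] with the commutation argument behind Tartar's H-measures [14].

**Proposition 5.** *Let $Y$ be an oscillating tangent field, and write $\Pi Y=\nabla p$ with $p$ of mean zero. Then $\|p\|=o(\sqrt U)$. For every fixed smooth $\varphi$,*

$$\|\Pi(\varphi Y)-\varphi\,\Pi Y\|=o(\sqrt U).$$

*Proof.* Testing with interpolants shows that every weak $H^1$ limit point of $p/\sqrt U$ is harmonic, and so is zero. Thus $\|p\|=o(\sqrt U)$, and $\nabla p$ is oscillating.

For piecewise linear $v$ we have $|\tau|\max_\tau v^2\lesssim\int_\tau v^2$. Proposition 2 then gives $\|\nabla(\varphi v-I(\varphi v))\|\lesssim h\|v\|_1$. In particular $\|\varphi\nabla p-\nabla I(\varphi p)\|=o(\sqrt U)$. Up to $o(\sqrt U)\|v\|_1$, we therefore have

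$$\int(\varphi Y-\nabla I(\varphi p))\cdot\nabla v=\int(Y-\nabla p)\cdot\nabla I(\varphi v)-\int v\,(Y-\nabla p)\cdot\nabla\varphi .$$

The first integral on the right vanishes, and the second is negligible by (8). Hence $\|\Pi(\varphi Y)-\nabla I(\varphi p)\|=o(\sqrt U)$. ∎

**Proposition 6.** *There are numbers $\alpha,\beta\in[0,Z]$, depending on the triangulated hull but not on $\ell$, such that up to terms $o(U)$*

$$4\pi e_C=\lambda(\lambda-2)\Big(\frac W{32}+\frac\beta8\Big),\qquad 4\pi(e_D-e_C)=\frac{\lambda^2\alpha}4,\qquad 4\pi(e_B+e_D)=\frac{\lambda^2U}2.\tag{12}$$

*Proof.* We have $w_{ij}\ge0$ and $\sum_{\text{edges}}w_{ij}|d_{ij}|^2=2|\Gamma|$. So (1) gives

$$4\pi\,\mathbb E\,a(If,If)=\lambda|\Gamma|-\lambda(\lambda-2)W/32+O(h^2W).$$

The quantity $4\pi\,\mathbb E\,m(If,If)$ equals $|\Gamma|$ for $\mathbf D$ and $\mathbf C$. By (1) and (3), it equals $|\Gamma|-\lambda U/2+O(h^2U)$ for $\mathbf B$.

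It remains to compute $\mathbb E\|\Pi X_f\|^2$. Fix once and for all smooth functions with $\chi_1^2+\chi_2^2=1$, such that a neighborhood of each $\operatorname{supp}\chi_k$ carries a smooth field of reflections $\sigma_k$. Put $Y_k=\chi_k\sigma_k\gamma$, and define

$$\alpha=\|\Pi\gamma\|^2,\qquad\beta=\sum_{k=1}^2\big(\|\Pi Y_k\|^2+\|\Pi JY_k\|^2\big).$$

Clearly $\alpha\le Z$. Gradients are orthogonal to rotated gradients on $\Gamma$, so $\|\Pi Y\|^2+\|\Pi JY\|^2\le\|Y\|^2$ for every tangent field $Y$. This gives $\beta\le Z$. The trivial bound $2Z$ would not be enough for the theorem.

On $\operatorname{supp}\chi_k$ write $H_f=h_1\sigma_k+h_2J\sigma_k$, and extend $h_1,h_2$ smoothly to the sphere. For the masses $\mathbf B$ and $\mathbf D$, Proposition 5 gives

$$\chi_k\Pi X_f=h_1\Pi Y_k+h_2\Pi JY_k+\tfrac12\lambda f\chi_k\Pi\gamma+o(\sqrt U)$$

in $L^2$. For $\mathbf C$ the third term is absent. We square, average using (2), and sum over $k$, to obtain

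$$4\pi\,\mathbb E\|\Pi X_f\|^2=\lambda(\lambda-2)\beta/8+\lambda^2\alpha/4+o(U),\tag{13}$$

without the $\alpha$ term for $\mathbf C$. Proposition 4 now gives (12). ∎

The last step is a lower bound for $e_C$. Long edges inside a flat face have weight zero, so $W$ alone need not detect a hole in the sampling. We show that $W$ and $\beta$ together do.

**Proposition 7.** *For small $\delta$ we have $W+\beta\gtrsim U$, with an absolute constant.*

*Proof.* **Choice of holes.** Let $N$ be a large absolute constant, fixed below. Let $\Omega_\tau$ be the spherical cap of center $\nu_\tau$ and radius $2NR_\tau$. Call $\tau$ *dominant* if every triangle meeting $\Omega_\tau$ has circumradius at most $2R_\tau$.

From a triangle that is not dominant, we can pass to one that meets its cap and has more than twice its circumradius. Repeating this leads to a dominant triangle $\tau^*$. The total distance travelled is $O(R_{\tau^*})$, by a geometric series.

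Select dominant triangles with disjoint caps greedily, in order of decreasing circumradius, and call this family $\mathcal S$. Every triangle $\tau'$ is within distance $O(R_\tau)$ of some $\tau\in\mathcal S$ with $R_{\tau'}\le R_\tau$. Hence $U\le\sum|\tau'|R_{\tau'}^2\lesssim\sum_{\mathcal S}R_\tau^4$. Conversely, the planes of the triangles in $\mathcal S$ cut off disjoint parts of the missing volume. Thus

$$\sum_{\tau\in\mathcal S}R_\tau^4\asymp U.\tag{14}$$

**A potential for each hole.** Fix $\tau\in\mathcal S$ and put $R=R_\tau$. Let $G\ge0$ be a standard smooth zonal bump about $\nu_\tau$, equal to $1$ up to radius $NR/2$ and supported in radius $NR$. By (4), Proposition 2 and dominance,

$$\sum_i\mathbf C_{ii}G(x_i)=\int_\Gamma IG+\frac12\int_\Gamma\gamma\cdot\nabla IG=\int_\Gamma G+O(NR^2),$$

with a constant independent of $N$. Since $\int G\asymp N^2R^2$, we can fix $N$ so that this sum is $\asymp R^2$. The same computation with a bump twice as wide shows that the samples in $\operatorname{supp}G$ have total $\mathbf C$-mass $O(R^2)$.

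The cap of radius $R/2$ about $\nu_\tau$ contains no sample. Take a standard zonal bump $G_0$ supported there, scaled to have the same integral on $\mathbb S^2$ as $G$. A zonal solution of $\Delta_{\mathbb S^2}\Phi_\tau=R^2(G-G_0)$ is constant outside $\operatorname{supp}G$, and we choose this constant to be zero. By radial integration and scaling, its derivatives of order $k\le4$ are $O(R^{4-k})$.

Put $\Phi=\sum_{\mathcal S}\Phi_\tau$, and write $\partial$ for differentiation in $\mathbb R^3$. The supports are disjoint, and $G_0$ vanishes at all samples. So (14) gives

$$\sum_i\mathbf C_{ii}\Delta_{\mathbb S^2}\Phi(x_i)\gtrsim U,\qquad\sum_i\mathbf C_{ii}\big(|\partial\Phi|+h|\partial^2\Phi|\big)(x_i)\lesssim hU,\qquad|\partial^4\Phi|\lesssim1\text{ on }\Gamma.\tag{15}$$

**Testing the residual.** Since $\beta$ does not depend on $\ell$, we may take $\ell=2$ and $\mathbf M=\mathbf C$. Let $v_f$ interpolate the Frobenius product $H_f:\operatorname{Hess}\Phi$. This product has bounded second derivatives, and its squared $H^1$ norm is $O(U)$ by (14). So $\|v_f\|_1\lesssim\sqrt U$, by Propositions 1 and 2. Proposition 3 and (13) yield

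$$|\mathbb E\,a_\lambda(If,v_f)|\lesssim\sqrt{\beta U}+o(U).\tag{16}$$

We now compute the same quantity directly. Differentiating the addition theorem gives

$$4\pi\,\mathbb E\,f(y)H_f(x)=3\big(t\otimes t-\tfrac12|t|^2\mathrm{Id}\big),$$

where $t$ is the projection of $y$ onto the tangent plane at $x$. This vanishes for $y=x$. For $x=x_i$ and $y=x_j$ we have $t=d_{ij}+O(|d_{ij}|^2)$. Using (15),

$$\frac{4\pi}3\,\mathbb E\,a_\lambda(If,v_f)=2\sum_i\mathbf C_{ii}\Delta_{\mathbb S^2}\Phi(x_i)-\sum_{i,j}w_{ij}\,\partial^2\Phi(x_i)[d_{ij},d_{ij}]+O(hU).$$

By the trapezoidal rule on each edge, the double sum equals

$$2\sum_{\text{edges}}w_{ij}\big(\partial\Phi(x_j)-\partial\Phi(x_i)\big)\cdot d_{ij}+O(W)=-2\sum_i\partial\Phi(x_i)\cdot\sum_jw_{ij}d_{ij}+O(W).$$

This is $O(hU+W)$, by part 2 of Proposition 1 and (15). Comparing with (16), we find $U\lesssim W+\sqrt{\beta U}+o(U)$. The claim follows. ∎

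*Proof of Theorem 3.1.* By Proposition 1, $U/4\pi=\frac23\delta+o(\delta)$. The last identity in (12) is therefore (5). The first two inequalities in (6) follow from (12), Proposition 7 and $\alpha\ge0$.

For the third, use $W=8U-12Z$, then $\alpha,\beta\le Z$, and finally $Z\le\frac23U$. Up to $o(U)$,

$$4\pi e_D\le\lambda(\lambda-2)\Big(\frac U4-\frac{3Z}8+\frac Z8\Big)+\frac{\lambda^2Z}4=\frac{\lambda(\lambda-2)U}4+\frac{\lambda Z}2\le\frac{\lambda(\lambda-\frac23)U}4 .$$

Relation (7) follows from (5) and (6). The lower bound for $e_B$ exceeds the upper bound for $e_D$ by $\frac29\lambda\delta$, which dominates the remainders. For $\ell\ge2$, so does $c\lambda(\lambda-2)\delta$. This proves the strict inequalities. ∎

## 4 Particular sampling schemes and the equivariance error

### 4.1 Samplings of maximal volume and the equiangular sampling

The least value of $\delta$ over samplings of $n$ points is $(\sqrt3\pi+o(1))/n$ (Fejes Tóth; Gruber [15]). By Theorem 3.1, for $\ell\ge2$ no sequence of samplings with $\delta\to0$ makes any of the three mean errors $o(1/n)$.

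The equiangular sampling of bandwidth $b$, used in [1], has colatitudes $\pi j/2b$ and longitudes $\pi k/b$, for $0\le j,k<2b$.

**Theorem 4.1.** *Fix $\ell\ge1$. The following hold up to terms $o(\delta)$.*

1. *If $n\to\infty$ and $n\delta\to\sqrt3\pi$, then $e_C=e_D=\frac16\lambda(\lambda-2)\delta$ and $e_B=\frac16\lambda(\lambda+2)\delta$.*
2. *For the equiangular sampling with $b\to\infty$ and all trapezoids split in the same direction, $\delta=11\pi^2/(48b^2)$, $e_C=e_D=\frac18\lambda(\lambda-2)\delta$ and $e_B=\frac1{24}\lambda(5\lambda+6)\delta$.*

*Proof.* (1) There are $2n-4$ triangles. Weitzenböck's inequality $s_\tau\ge4\sqrt3|\tau|$ and Cauchy–Schwarz give

$$U\ge\frac1{\sqrt3}\sum_\tau|\tau|^2\ge\frac{|\Gamma|^2}{\sqrt3(2n-4)}.$$

The hypothesis says that both inequalities are asymptotically equalities. So all but $o(n)$ triangles are asymptotically equilateral, of area $2\pi/n$. All but $o(n)$ of the $3n-6$ edges then have $w_{ij}\sim1/\sqrt3$ and $|d_{ij}|^2\sim8\pi/(\sqrt3n)$.

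The other edges contribute nonnegatively to $W$, so $W\ge(8-o(1))U$. Hence $Z$, $\alpha$ and $\beta$ are $o(U)$, and (12) gives the result.

(2) Here $h=O(1/b)$. Polar caps of fixed radius $\varepsilon$ contribute $O(\varepsilon^2/b^2)$ to $U$ and $Z$. We may therefore cut them off smoothly and let $\varepsilon\to0$ at the end.

Elsewhere the triangles are right triangles with legs $\pi/2b$ and $(\pi/b)\sin\theta$, up to relative errors $O(1/b)$. Integration gives the value of $\delta$. For a right triangle $|\gamma|^2=s_\tau/72$, so $Z\sim U/6$ and $W\sim6U$.

After the cutoff, and up to $o(1/b)$, each of $\gamma,Y_k,JY_k$ has the form $Y=\pm Y_0/b$. Here $Y_0$ is smooth, and the sign distinguishes the two halves of a trapezoid. Each vertex lies in three triangles of each sign. On these three, the gradients of $\phi_i$ are to leading order those of the three barycentric coordinates of one triangle, and so they sum to zero.

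Thus $\int Y\cdot\nabla\phi_i=O(b^{-3})$. Writing $\Pi Y=\nabla p$, we get $\|\Pi Y\|^2=\int Y\cdot\nabla p\lesssim\|p\|/b$, which is $o(U)$ by Proposition 5. Hence $\alpha,\beta=o(U)$, and (12) applies again. ∎

*Remark.* In case 1 the ratio $e_D/e_B$ tends to $(\lambda-2)/(\lambda+2)$. So neither the coefficient $1/6$ in (6) and (7), nor the factor $1$ in $|e_D|<e_B$, can be improved uniformly in $\ell$.

### 4.2 Single eigenvalues

By Proposition 4, each eigenvalue of a fixed group has error $O(\delta)$. The ranking in Theorem 3.1, however, needs the mean.

**Proposition 8.** *There are samplings with arbitrarily small $\delta$ for which $\lambda_1^D\le\lambda_1^B<2$.*

*Proof.* The first inequality always holds, by (3) and the min-max principle.

Let $z$ be the height function, and let $K_t$ be the convex hull of the two caps $|z|\ge t$. The integral of $|\nabla z|^2-2z^2$ over the sphere is zero, and the belt $|z|<t$ contributes $4\pi t(1-t^2)$. On $\partial K_t$ the belt is replaced by a cylinder, which contributes

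$$4\pi t\sqrt{1-t^2}\,\big(1-\tfrac23t^2\big).$$

This is smaller when $0<t^2<3/4$, so the integral over $\partial K_t$ is negative.

Now sample the two caps densely and symmetrically in $z$. The hulls converge to $K_t$ and their normals converge almost everywhere, so the integral over $\Gamma$ is eventually negative too. The function $z$ is piecewise linear on $\Gamma$ and has mean zero. Hence $\lambda_1^B<2$. Taking $t$ small makes $\delta$ small. ∎

### 4.3 Equivariance error

Let $T$ be the sampling operator, $\Lambda(g)$ the rotation operator, and $\Omega_k=k(\mathbf M^{-1}\mathbf A)$ a filter. Let $T^{-1}$ denote the least-squares fit, in the norm of $m$, by harmonics up to a fixed degree that is at least $\ell$. The normalized equivariance error of [1], measured in this norm, is

$$E(f,g)=\frac{\|T\Lambda(g)T^{-1}\Omega_kTf-\Omega_kT\Lambda(g)f\|_m^2}{\|Tf\|_m^2}.$$

**Proposition 9.** *Fix $\ell\ge1$ and a bounded Lipschitz function $k$ on $[0,\infty)$. For each of the three masses, $E(f,g)=o(\delta)$, uniformly in the sampling, in $g\in SO(3)$ and in nonzero $f\in V_\ell$.*

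*Proof.* For unit $f$, Proposition 4 gives

$$\|\Omega_kTf-k(\lambda)Tf\|_m\lesssim U+\|z_f\|_m=o(\sqrt U).$$

The operator $T\Lambda(g)T^{-1}$ has norm $1+o(1)$ and sends $Tf$ to $T\Lambda(g)f$. It remains to apply the estimate to both $f$ and $\Lambda(g)f$. ∎

## 5 Conclusions

### 5.1 Comparison of the discrete Laplacians

Table 1 collects the results for a fixed degree. On the equiangular sampling with parallel diagonals, lumping asymptotically removes more than two fifths of the mean eigenvalue error, besides making the Laplacian sparse.

| Sampling | Full FEM, $e_B/\delta$ | Lumped FEM, $e_D/\delta$ |
|---|---|---|
| Arbitrary | between $\lambda(\lambda+\frac23)/6$ and $\lambda^2/3$ | between $c\lambda(\lambda-2)$ and $\lambda(\lambda-\frac23)/6$ |
| Maximal volume | $\lambda(\lambda+2)/6$ | $\lambda(\lambda-2)/6$ |
| Equiangular, parallel diagonals | $\lambda(5\lambda+6)/24$ | $\lambda(\lambda-2)/8$ |

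Table 1: Mean eigenvalue errors as $\delta\to0$, up to $o(1)$.

### 5.2 Final considerations and future work

Our results are asymptotic at a fixed degree. We have not computed the threshold $\delta_0(\ell)$ or the best constant $c$, and we do not treat degrees that grow with $n$. Proposition 9 covers the diffusion filter but not nonconstant polynomial filters, and it does not rank the three equivariance errors. Such a ranking would require control of the splitting inside each group, for which we have only the bound $O(\delta)$.
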